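# The price of unknown sparsity in communication-efficient distributed quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed voting estimates an $s$-sparse quantile regression in $p$ dimensions from $M$ machines with $n$ observations each. Its best tuning for a cost of $O(s)$ words per machine requires knowing $s$. We ask how accurate any protocol can be when $s$ is unknown and the expected cost must be $O(s)$ words at the true $s$. We take $M$ and $n$ at most polynomial in $p$ and $s\le\min(p^{1/5},n^{1/2})$, write $N=Mn$, and ignore logarithmic factors. The optimal squared error for known $s$ is $\min(s/n,p/N)$. For unknown $s$, every one-round or screening-then-estimation protocol has error at least $s\min(1/n,p/N)$. Our main result is that every two-round protocol with $\ell$ shared random bits has error at least
$$\min\Big[\frac sn,\ \frac pN+\Big\{\frac{sp}{N}\min\Big(\frac1n,\frac{p}{2^\ell N}\Big)\Big\}^{1/2}\Big].$$
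For $\ell=0$ this is the geometric mean of the two preceding rates. Given a debiased local estimator, and up to its squared bias, we attain the bound for every $\ell$ when the inactive covariates are sign-symmetric. When $\ell\ge\log_2 s$ we attain it without symmetry, and it equals the rate for known $s$.

## 1 Introduction

When a high-dimensional regression is fitted across many machines, even one coefficient vector per machine may be too much to transmit. Voting methods avoid this cost by having each machine name a few promising covariates (Amiraz et al., 2022; Fonseca and Nadler, 2023). The aim is a cost governed by the number $s$ of active covariates rather than by the dimension $p$.

Chang et al. (2026) bring voting to quantile regression (QR) without a minimum signal strength condition. Each machine sends the indices and signs of its debiased statistics above a threshold $\rho$. The master forms a screening set and collects estimates on that set in a second round. The first round costs about $s+p\bar\Phi(\rho)$ words per machine, and screening contributes
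$$\frac sn\min\Big\{\frac1{M(1+\rho)\phi(\rho)},\,1+\rho^2\Big\}$$
to the squared error. Here $\phi$ and $\bar\Phi$ are the standard normal density and tail function. Up to logarithms, the choices $\rho^2=2\log(p/s)$ and $\rho^2=2\log p$ give, respectively,
$$\psi_{\rm or}(s)=\min\Big(\frac sn,\frac pN\Big),\qquad \psi_{\rm scr}(s)=s\min\Big(\frac1n,\frac pN\Big).$$
Both keep the first round at $O(s)$ words. The first needs $s$, and the second is worse by a factor of up to $s$. Counting locally selected variables does not resolve this, because weak signals are invisible on each machine. *How accurate can a protocol be if its cost must follow the true sparsity, which it is not told?*

For a prescribed budget, sparse normal means estimation is understood up to logarithms (Garg et al., 2014; Braverman et al., 2016). For sparse product distributions, interaction gains only a logarithmic factor (Acharya et al., 2022). Budgets that depend on the unknown parameter have been studied for smooth functions. Szabó and van Zanten (2020) show that one-round adaptation can fail, Cai and Wei (2022) determine its cost in bits, and Kal et al. (2025) widen the range of adaptation with a second round. Shared randomness is known to help in distributed testing (Acharya et al., 2020; Szabó et al., 2023; Canonne and Nimitt, 2026). We know of no earlier lower bound for sparsity-adaptive communication, in one round or in two.

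We make two contributions. First, we prove that two-round protocols with a shared seed of $\ell=\log_2K$ bits cannot beat
$$\psi_K(s)=\min\Big[\frac sn,\ \frac pN+\Big\{\frac{sp}{N}\min\Big(\frac1n,\frac{p}{KN}\Big)\Big\}^{1/2}\Big]$$
by more than logarithmic factors, under the growth conditions (1) below. Screening-then-estimation cannot beat $\psi_{\rm scr}$, whatever its local statistics, thresholds or voting rule.

Second, we construct a protocol that uses its first round to certify a budget and its second to spend it. Given a debiased local estimator, it attains $\psi_K$ up to logarithms and a bias term. For $K<s$ this requires sign-symmetric inactive covariates. For example, when $M=p$ and the bias is negligible, the optimal rates are as follows.

| Protocol | Squared error | Attained for |
|---|---|---|
| $s$ known | $1/n$ | the full model |
| one round, or screening then estimation | $s/n$ | the full model |
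| two rounds, no shared bits | $\sqrt s/n$ | symmetric inactive covariates |
| two rounds, $\ell<\log_2 s$ | $\sqrt{s/2^\ell}/n$ | symmetric inactive covariates |
| two rounds, $\ell\ge\log_2 s$ | $1/n$ | the full model |

Shared randomness therefore changes an estimation rate by a polynomial factor.

Following Szabó and van Zanten (2020), the lower bound transfers the budget of a small class to a prior on a larger one. With two rounds, the cost can depend on everything the master learns from all $M$ first messages. We show that the expected cost is nevertheless close to a polynomial of degree $O(\log p)$ in each of many coefficients. We can then use priors with matching moments, a device from functional estimation (Lepski et al., 1999; Wu and Yang, 2019; Carpentier and Verzelen, 2019).

*Notation.* Write $[q]=\{1,\dots,q\}$, $L=\log p$ and $v=p/M$. Limits are as $p\to\infty$. Constants $c$ and $C$, and those implicit in $\lesssim$, depend only on the fixed quantities $\tau,\iota,C_0,C_1,C_B$ introduced below. A word is $O(L)$ bits. Mutual information $I$ is in nats.

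## 2 Methodology

### 2.1 Distributed QR with an adaptive budget

The machines hold independent samples, each of $n$ copies of $(y,x)\in\mathbb R\times\mathbb R^p$. For a fixed $\tau\in(0,1)$, the conditional $\tau$-quantile of $y$ is $\alpha^*+x^{\rm T}\beta^*$. We estimate the slope vector $\beta^*$, whose support is $S$. Only a ceiling $\bar s$ on $|S|$ is known. Throughout, for a fixed $\iota$,
$$\max(M,n)\le p^\iota,\qquad 1\le\bar s\le\min(p^{1/5},n^{1/2}).\tag{1}$$

**Condition 1.** (a) The conditional density $f(\cdot\mid x)$ of $y$ and its derivative are bounded by $C_0$, and $f_x:=f(\alpha^*+x^{\rm T}\beta^*\mid x)\ge1/C_0$. (b) $E(x)=0$, the eigenvalues of $E(xx^{\rm T})$ lie in $[1/C_0,C_0]$, and ${\rm pr}(|z^{\rm T}x|>C_0t)\le2e^{-t}$ for all unit vectors $z$ and $t>0$. (c) With $\bar x=(1,x^{\rm T})^{\rm T}$, each row of $\{E(f_x\bar x\bar x^{\rm T})\}^{-1}$ has at most $\bar s$ nonzero off-diagonal entries. (d) $\max(|\alpha^*|,\|\beta^*\|_\infty)\le C_0$.

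This is a uniform version of the model of Chang et al. (2026). We take $C_0$ sufficiently large in terms of $\tau$. Let $\mathcal P_s$ be the laws satisfying Condition 1 with $|S|\le s$. Let $\mathcal P_s^{\rm sym}$ be those members that are unchanged when any one inactive covariate is multiplied by $-1$.

In a *protocol*, all parties see a seed $\omega$, uniform on $[K]$ with $K=2^\ell$, and each has unlimited private coins. In each round the machines simultaneously send prefix-free binary messages to the master. The machines speak first, and the master broadcasts between rounds. Broadcasts are free in our lower bounds. Our protocol broadcasts one integer.

Let $B_m$ be the number of bits sent by machine $m$, and let $b=C_BL$. A protocol is *adaptive* on $\mathcal P$ if
$$\max_mE_P(B_m)\le bs\qquad\text{for all }s\in[\bar s]\text{ and }P\in\mathcal P_s,\tag{2}$$
and likewise on $\mathcal P^{\rm sym}$. A *screening protocol* selects a set $\hat S$ after its first round, with $E|\hat S|=o(p)$ uniformly, and outputs an estimate supported on $\hat S$. Signed voting with $O(s)$ words per machine is of this type.

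### 2.2 Local estimation and polling

The upper bounds use a local estimator only through the following property.

**Condition 2.** There are an estimator $\tilde\beta$ based on $\lfloor n/2\rfloor$ observations and a number $0<\delta\le n^{-1/2}$ such that, for all $P\in\mathcal P_{\bar s}$, the event $\mathcal E=\{\|\tilde\beta-\beta^*\|_\infty\le C_1(L/n)^{1/2}\}$ satisfies
$${\rm pr}(\mathcal E^c)\le p^{-\iota-2},\qquad\|E(\tilde\beta\mid\mathcal E)-\beta^*\|_\infty\le\delta.$$

**Remark 1.** Consider the debiased smoothed QR estimator of Chang et al. (2026), tuned with $\bar s$; their analysis uses the sparsity only as an upper bound. Suppose $\bar s^{12}L^{22}=o(n)$ and let $\delta_n=n^{-3/5}\bar s^{6/5}L^{11/5}$. By their Lemma E.1, an average of $M'\le p^{\iota}$ independent copies has sup-norm error $O[\{L/(nM')\}^{1/2}+\delta_n]$, outside an event whose probability is any prescribed negative power of $p$. Taking $M'=1$ gives the first part of Condition 2. Taking $M'=n$, and applying Chebyshev's inequality to copies conditioned on $\mathcal E$, gives the second with $\delta\asymp\delta_n$.

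Each machine multiplies its covariates by independent private signs, computes $\sqrt n\tilde\beta$, and undoes the signs. Doing this separately on two halves of its sample gives independent copies $\xi$ and $\xi'$. Put $\varepsilon=\sqrt n\delta$ and $H=2C_1\sqrt L$.

A *poll* of a set $\mathcal A\subseteq[p]$ by $M'$ machines, with load $h\le|\mathcal A|$, works as follows. Let $\sigma^2=\min\{1,|\mathcal A|/(M'h)\}$ and $\gamma=C_2L\sigma$, with $C_2$ a large constant.

- If $M'h\ge|\mathcal A|$, the coordinates of $\mathcal A$ are dealt out cyclically, $h$ to a machine. Each machine sends its assigned $\xi_j$. The master averages the reports for each $j$ and keeps the averages exceeding $2\gamma+\varepsilon$ in absolute value.
- Otherwise, one machine applies this threshold to its own $\xi_j$, $j\in\mathcal A$, and sends the survivors.

The output is a vector $\hat\mu$ whose remaining entries are zero.

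### 2.3 Certification-then-estimation procedure

If $v>\bar s$ or $v<\varepsilon^2$, all machines poll $[p]$ with load one, and we output $\hat\mu/\sqrt n$.

Otherwise, let $k_*$ be the largest power of two not exceeding
$$\max[1,\min\{K/(48L^3),\ \bar s,\ v/\varepsilon^2\}],$$
and reset $k_*=1$ if $k_*<v$. Let $\mathcal K=\{1,2,4,\dots,k_*\}$, $u_k=\min(1,v/k)$ and $u_*=u_{k_*}$. For each $k\in\mathcal K$, the seed selects a set $\mathcal A_k$ of about $p/k$ coordinates from the fixed family in Lemma B.1.

Half of the machines speak in the first round. They form $O(L)$ groups of equal size, one for each task in Steps 1 and 2.

*Step 1 (counting).* For each $k\in\mathcal K$, poll $\mathcal A_k$ with load one. Call the output $\hat\mu^{(k)}$, and set $\hat n_k=k\|\hat\mu^{(k)}\|_0$. Counting level sets by subsampling is an idea from streaming algorithms (Indyk and Woodruff, 2005).

*Step 2 (energy).* This step is used only on $\mathcal P^{\rm sym}$. When it is omitted, set $\hat e=0$.

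If $k_*<v$, each machine in one group sends $\sum_j\varphi(\xi_j)\varphi(\xi'_j)$, where $\varphi$ clips to $[-2H,2H]$. With $\hat W$ the average report, set $\hat e=(\hat W/L-L^2\sqrt v)_+$.

If $k_*\ge v$, run one test for each power of two $1\le h\le2\{L(1+\bar s)\}^{1/2}$. Fix $\Gamma\in\{\pm1\}^{r\times p}$, with $r=\lceil Ch^2L\rceil$, such that
$$\|z\|_2^2/2\le\|\Gamma z\|_2^2/r\le2\|z\|_2^2\quad\text{whenever }\|z\|_0\le h^2.\tag{3}$$
Such matrices exist (Baraniuk et al., 2008). Divide the group into $2r$ equal parts, two for each row $i$. Their machines send $\sum_{j\in\mathcal A_{k_*}}\Gamma_{ij}\xi_j$, giving averages $Y_i$ and $Y_i'$. The test *fires* if $\|\hat\mu^{(k_*)}\|_0\ge h$ or
$$\hat W_h:=r^{-1}\langle Y-\Gamma\hat\mu^{(k_*)},\,Y'-\Gamma\hat\mu^{(k_*)}\rangle>L^4u_*h.$$
Let $\hat e$ be $k_*$ times the largest $h$ whose test fires, or zero if none does.

*Step 3 (estimation).* The master broadcasts
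$$\hat s=\min\Big\{\bar s,\ \Big\lceil1+\hat e+L^{-1}\sum_{k\in\mathcal K}\hat n_k\Big\rceil\Big\}.$$
The other half of the machines poll $[p]$ with load $\hat s$, and we output $\hat\beta=\hat\mu/\sqrt n$.

## 3 Statistical theory

A protocol has *error at least* $\psi$ on a class if, for all large $p$, some law in the class has ${\rm pr}(\|\hat\beta-\beta^*\|_2^2\ge\psi)\ge1/40$. It has *error at most* $\psi$ if $\|\hat\beta-\beta^*\|_2^2\le\psi$ with probability tending to one, uniformly over the class and over $s$. All results assume (1) and $s\in[\bar s]$. The lower bounds hold for every fixed $C_B$, and the upper bounds for a sufficiently large one.

**Proposition 1.**

(a) Any protocol that obeys the budget $bs$ on $\mathcal P_s^{\rm sym}$ has error at least $c\psi_{\rm or}(s)/L$ there, for any seed length and any number of rounds.

(b) Any one-round or screening protocol that is adaptive on $\mathcal P^{\rm sym}$ has error at least $c\psi_{\rm scr}(s)/L$ on $\mathcal P_s^{\rm sym}$, for any seed length.

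(c) Under Condition 2, a poll of $[p]$ by all machines with load $s$ obeys the budget $bs$ and has error at most $C\{L^2\psi_{\rm or}(s)+s\delta^2\}$ on $\mathcal P_s$. With load one it is adaptive on $\mathcal P$ and has error at most $C\{L^2\psi_{\rm scr}(s)+s\delta^2\}$.

Part (a) is the QR counterpart of the bound of Braverman et al. (2016) and serves as the benchmark. Our main result concerns two rounds.

**Theorem 1.** Any two-round protocol with a seed of $\log_2K$ bits that is adaptive on $\mathcal P^{\rm sym}$ has error at least $c\psi_K(s)/L^2$ on $\mathcal P_s^{\rm sym}$.

Since $\mathcal P_s^{\rm sym}\subseteq\mathcal P_s$, all the lower bounds also hold for the full model.

**Theorem 2.** Suppose Condition 2 holds.

(a) The procedure of Section 2.3 is adaptive on $\mathcal P^{\rm sym}$ and has error at most $CL^{14}\{\psi_K(s)+s\delta^2\}$ on $\mathcal P_s^{\rm sym}$.

(b) Without Step 2, it is adaptive on $\mathcal P$, and its error on $\mathcal P_s$ is at most
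$$CL^9\Big[\min\Big\{\frac sn,\Big(1+\frac sK\Big)\frac pN\Big\}+s\delta^2\Big].$$

**Remark 2.** By Theorem 2(b), a seed of $\lceil\log_2\bar s\rceil$ bits gives the known-$s$ rate for all $s$ at once, up to logarithms. The master can supply that seed in an earlier broadcast, so three rounds need no shared randomness. For $M\ge p$ and negligible bias, this improves on every adaptive tuning of signed voting by a factor of $s$, up to logarithms. By Proposition 1(a), further rounds gain at most logarithmic factors.

**Remark 3.** The square root can be understood as follows. The first round resolves a typical coefficient to squared accuracy at best $u/n$, where $u=\min(1,v/K)$. A signal of squared norm $W/n$ spread over $s$ coordinates can therefore be imitated by one on $W/u$ coordinates. That signal is entitled to only $W/u$ words, and a second round with this budget leaves error $suv/(nW)$. Equating this with $W/n$ gives $W=\sqrt{suv}$.

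**Remark 4.** Theorem 1 is not a detection bound. When $K=1$ and $1<v\le s$, the statistic $\hat W$ detects weak signals once $n\|\beta^*\|_2^2$ exceeds $\sqrt v$, up to logarithms and bias. The lower bound is larger by a factor $\sqrt s$. In between, the master knows that signal is present but cannot tell how many coordinates carry it.

## 4 Discussion

When the budget is tied to the unknown sparsity, screening is the wrong use of the first round. Certifying the budget does better, by an amount determined by the shared randomness. All the rates coincide with the single-machine rate $s/n$ when $M\le p/s$, so these distinctions concern systems with many machines.

Three gaps remain. We have not optimized the logarithmic factors. We do not show that the bias term $s\delta^2$, which also appears in Chang et al. (2026), is necessary. Finally, for $K<s$ we do not know whether $\psi_K$ is attainable on the full model. Step 2 adds up many coordinates and relies on symmetry to keep their biases from accumulating.

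# Supplementary material

Throughout, $p$ is sufficiently large.

## A Proofs of Proposition 1(a,b) and Theorem 1

### A.1 Preliminaries

*A submodel.* Let $d=\min(\tau,1-\tau)/4$. Fix distribution functions $G_{1}$ and $G_{-1}$, whose densities are bounded and have bounded derivatives, such that
$$G_w(t)=\tau+d(\tanh t-w),\qquad|t|\le1.$$
Let $\|\theta\|_1\le1/2$ and $\|\theta\|_0\le s$. Draw a uniform sign $w$ and then $y\sim G_w$. Independently, draw independent signs $z_j$ with means $\theta_j$, and set $x_j=wz_j$.

Put $\beta_j^*={\rm artanh}\,\theta_j$. Then $|x^{\rm T}\beta^*|<1$, and Bayes' rule gives $E(w\mid x)=\tanh(x^{\rm T}\beta^*)$. Hence
$${\rm pr}(y\le t\mid x)=\tau+d\{\tanh t-\tanh(x^{\rm T}\beta^*)\},\qquad|t|\le1.$$
The conditional $\tau$-quantile is thus $x^{\rm T}\beta^*$, and $f_x\ge d/\cosh^21$. The vector $x$ is centered and sub-Gaussian, with covariance eigenvalues in $[3/4,5/4]$. Each inactive $x_j$ is a uniform sign independent of $y$ and the other covariates. This gives Condition 1(c) and symmetry, so the law belongs to $\mathcal P_s^{\rm sym}$.

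The pairs $(w,y)$ have a law free of $\theta$, so we treat them as private coins. Machine $m$ then holds a matrix $Z^{(m)}\in\{\pm1\}^{n\times p}$ with independent columns $Z_j^{(m)}$. Write $E_\theta$ and $I_\theta$ for expectation and information under $\theta$. If $\theta_j=0$, the likelihood ratio of $\theta+te_j$ to $\theta$ on machine $m$ is
$$R_m(t)=\prod_{i=1}^n(1+tZ_{ij}^{(m)}).$$

*Block priors.* Take disjoint sets $T_1,\dots,T_s\subseteq[p]$ of size $g=\lfloor p/(4s)\rfloor$, so that $sg\ge p/5$. A *block prior* draws independent uniform positions $J_i\in T_i$ and independent values $t_i$ with $nt_i^2\le1/L$, and sets $\theta=\sum_it_ie_{J_i}$. By (1), $\|\theta\|_1\le1/2$. Write $\pi_\nu$ when every $t_i$ has law $\nu$. Define
$$Q=Mnp,\qquad\eta=7\lceil L\rceil s/g.$$
By (1), $s^2\eta\lesssim s^4L/p\to0$.

### A.2 Auxiliary results

The following lemmas are proved in Section C.

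**Lemma A.1.** Let $\zeta$ be uniform on $\{\pm1\}^n$, let $\Pi$ be any random element, and let $\lambda(t)=E\{\prod_i(1+t\zeta_i)\mid\Pi\}$. For complex $t$ with $n|t|^2\le1/L$,
$$E|\lambda(t)-1|^2\le Cn|t|^2I(\zeta;\Pi)+C/(Mp).$$

The next two lemmas show that the machines cannot use a weak random signal as a substitute for a seed.

**Lemma A.2.** Let $\pi$ be a block prior and let $F:\{\pm1\}^{n\times p}\to[0,p^\chi]$ with $\chi>0$. Then
$$\pi\{\theta:E_\theta F>e^{\chi+1}(1+E_0F)\}\le\eta.$$

**Lemma A.3.** Consider an adaptive protocol with $K\le p$, and let $\Pi_m^\omega$ be the first message of machine $m$ under seed $\omega$. There is a set $T$ with $|T|\ge p/4$ that has the following property. If $\pi$ is a block prior with blocks in $T$, and $j\in T$ has $\theta_j=0$ almost surely, then with $\pi$-probability at least $1-\eta$,
$$\sum_{\omega=1}^K\sum_{m=1}^MI_\theta(Z_j^{(m)};\Pi_m^\omega)\le C(1+Kb/v).\tag{4}$$

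**Lemma A.4.** Let $a,t_0>0$, let $D\ge1$ be an integer, and suppose $\kappa:=2D^2a^2/t_0^2\le1$. There are laws $\nu_0,\nu_1$ on $[-t_0,t_0]$ with equal moments up to order $2D$ and
$$\nu_0(t\ne0)\le\kappa,\qquad\nu_1\{0\}\ge1/2,\qquad\nu_1\{\pm a\}\ge1/4.$$

**Lemma A.5.** Let $\pi_\nu$ be a block prior with $\nu\{0\}\ge1/2$ and $\nu\{\pm a\}\ge1/4$. Suppose that a protocol satisfies $\int E_\theta\min(B_m,Q)\,d\pi_\nu\le\bar B$ for all $m$, where $\bar B\ge1$. Suppose also that $na^2\le c_0v/\bar B$ for a small constant $c_0$. Then each of the following has probability at least $1/32$ under $\pi_\nu$.

(i) Any given output set $\hat S$ of size at most $p/20$ misses at least $s/32$ coordinates with $|\theta_j|=a$.

(ii) Any given output $\hat\beta$ has $\|\hat\beta-\beta^*\|_2^2\ge sa^2/128$.

### A.3 Proof of Proposition 1(a,b)

Let $\nu$ put mass $1/2$ at each of $0$ and $a$, where $na^2=\min(1/L,c_0v/\bar B)$. Part (a) is Lemma A.5(ii) with $\bar B=bs$.

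For (b), stop the protocol after its first round. Apply Lemma A.2 to $F=E\{\min(B_m,Q)\mid Z^{(m)}=\cdot\}$. By (2), $E_0F\le b$, and $E_\theta F\le bs$ on the support of the prior. Therefore
$$\int E_\theta F\,d\pi_\nu\le C(1+b)+\eta bs\le C'b=:\bar B.$$
Lemma A.5(ii) now covers one-round protocols. For a screening protocol, replace $\hat S$ by the empty set when $|\hat S|>p/20$, an event of probability $o(1)$. Lemma A.5(i) then gives loss at least $sa^2/32$ with probability $1/32-o(1)$. ∎

### A.4 Proof of Theorem 1

Let $u=\min(1,v/K)$, so that $n\psi_K(s)=\min(s,v+\sqrt{suv})$. If $su<L^2v$, then $\psi_K\le2L\psi_{\rm or}$ and Proposition 1(a) suffices. Assume from now on that $su\ge L^2v$. This forces $K\le s$. Place the blocks inside the set $T$ of Lemma A.3. Fix a machine $m$ and write
$$\mathcal C(\theta)=E_\theta\min(B_m,Q).$$

*Step 1: the cost is nearly a low-degree polynomial.* Suppose $\theta_j=0$ and (4) holds. Given $\omega$, the length $B_m$ is determined by the data and coins of machine $m$, the master's coins, and the first messages of the other machines. This is where we use that there are only two rounds.

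Let $\lambda_{m'}^\omega(t)=E_\theta\{R_{m'}(t)\mid\Pi_{m'}^\omega\}$. By independence across machines,
$$\mathcal C(\theta+te_j)=\frac1K\sum_\omega E_\theta\Big\{\min(B_m,Q)\,R_m(t)\prod_{m'\ne m}\lambda_{m'}^\omega(t)\ \Big|\ \omega\Big\}.$$
The right side is a polynomial in $t$. Consider it for complex $t$ with $n|t|^2\le u/L$. Given $\omega$, the factors $R_m$ and $\lambda^\omega_{m'}$ are independent. They satisfy $E|R_m|^2=(1+|t|^2)^n\le e$ and $E|\lambda|^2=1+E|\lambda-1|^2$. By the Cauchy–Schwarz inequality, Lemma A.1 and (4), the modulus of the polynomial is at most
$$Q\exp\{C+C(u/L)(1+Kb/v)\}\le C'Q.$$

Set $t_0=\frac12\{u/(nL)\}^{1/2}$. By Cauchy's estimates, truncating the polynomial at degree $2D$ changes it by at most $C'Q4^{-D}$ on $[-t_0,t_0]$. This is at most $1/p$ for a suitable $D=\lceil CL\rceil$.

*Step 2: transfer of the budget.* Define $a>0$ by
$$na^2=c_1L^{-2}\sqrt{uv/s},$$
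with $c_1$ a small constant. Since $su\ge L^2v$, we have $na^2\le c_1u/L^3$. Hence
$$\kappa=2D^2a^2/t_0^2\le CL^3na^2/u\le1.$$
Take $\nu_0$ and $\nu_1$ from Lemma A.4. By (2), $\mathcal C(\theta)\le b(1+\|\theta\|_0)$, so $\int\mathcal C\,d\pi_{\nu_0}\le b(1+s\kappa)$.

Replace $\nu_0$ by $\nu_1$ in one block at a time. At block $i$, let $\theta$ be the contribution of the other blocks and let $j=J_i$. The average cost changes by the expectation of
$$\int\mathcal C(\theta+te_j)\,(\nu_1-\nu_0)(dt).$$
If (4) holds, this is at most $2/p$, by Step 1 and the equality of moments. For each $j\in T_i$, Lemma A.3 shows that (4) fails with probability at most $\eta$. In that case the integral is at most $bs$, by (2). Summing over the blocks,
$$\int\mathcal C\,d\pi_{\nu_1}\le b(1+s\kappa)+2s/p+bs^2\eta\le b(2+s\kappa)=:\bar B.$$

*Step 3: the transferred budget is too small.* Since $u\le v$,
$$na^2\bar B\le CLna^2+CL^4s(na^2)^2/u\le C(c_1+c_1^2)v\le c_0v$$
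for small $c_1$. Lemma A.5(ii) gives loss at least $c_1\sqrt{suv}/(128nL^2)$ with probability at least $1/32$ under $\pi_{\nu_1}$. Since $v\le\sqrt{suv}$, this loss is at least $c\psi_K(s)/L^2$. ∎

## B Proofs of Proposition 1(c) and Theorem 2

### B.1 Preliminaries

The class $\mathcal P_{\bar s}$ is closed under sign changes of covariates, so the symmetrized estimator of Section 2.2 still satisfies Condition 2. We condition on its event $\mathcal E$ for all $2M$ local estimates. This preserves independence and changes probabilities by $O(p^{-2})$. With $\mu$ the conditional mean of $\xi$,
$$\|\xi-\mu\|_\infty\le H,\qquad\|\mu-\sqrt n\beta^*\|_\infty\le\varepsilon.$$
On $\mathcal P^{\rm sym}$, the law of $\xi$ is invariant under sign changes of the inactive coordinates, and so is $\mathcal E$. These coordinates therefore carry independent uniform signs, and $\mu_j=0$ for $j\notin S$.

Transmitted numbers are clipped to $[-p^C,p^C]$ and rounded to precision $p^{-C}$, so each takes one word. For large $C$ the rounding is absorbed by the bounds below, all of which exceed a fixed negative power of $p$. No machine ever sends more than $O(p)$ words. Events of probability $O(p^{-2})$ therefore do not affect (2), and we discard them without further comment.

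In a poll, each coordinate is averaged over at least $1/(2\sigma^2)$ machines. By Hoeffding's inequality, all averages are within $\gamma$ of their means with probability $1-O(p^{-3})$. A coordinate that is kept then has $|\mu_j|>\gamma+\varepsilon$, and one that is dropped has $|\mu_j|\le3\gamma+\varepsilon$. Hence
$${\rm supp}(\hat\mu)\subseteq\mathcal A\cap S,\qquad|\hat\mu_j-\mu_j|\le\min(|\mu_j|,3\gamma+\varepsilon)\quad(j\in\mathcal A).\tag{5}$$
In particular, a poll costs $O(h+s)$ words per machine. A poll of $[p]$ with load $h$ by a constant fraction of the machines gives
$$n\|\hat\beta-\beta^*\|_2^2\lesssim L^2\sum_{j\in S}\min(\mu_j^2,1,v/h)+s\varepsilon^2.\tag{6}$$
This proves Proposition 1(c). It also proves Theorem 2 when $v>\bar s$ or $v<\varepsilon^2$.

In the remaining case $M\ge p^{4/5}$, so all groups and parts in Section 2.3 are nonempty. The definition of $k_*$ gives
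$$\varepsilon^2\le u_*\lesssim L^3\min(1,v/K)+v/\bar s+\varepsilon^2.\tag{7}$$
Discarding seed bits until $K\le p$ does not change $k_*$, so we assume $K\le p$.

### B.2 Auxiliary results

**Lemma B.1.** For each $k\in\mathcal K$ there are $K$ subsets of $[p]$, each of size at most $2p/k$, such that a uniformly chosen member $\mathcal A_k$ has the following properties.

(i) ${\rm pr}(j\in\mathcal A_k)\le2/k$ for every $j$.

(ii) ${\rm pr}\{|\mathcal A_k\cap U|<|U|/(2k)\}\le L^{-2}$ for every $U\subseteq[p]$ with $|U|\ge16L^2k$.

Each group has at least $cM/L$ machines, so the poll at scale $k$ has $\sigma^2\lesssim Lu_k$. By (5) and (7),
$$(\hat\mu_j^{(k)}-\mu_j)^2\le CL^3u_k\qquad(j\in\mathcal A_k).\tag{8}$$
Define
$$G=\sum_{j\in S}\min(\mu_j^2,u_*),\qquad\Psi=v+\sqrt{svu_*}.$$

**Lemma B.2.** On $\mathcal P_s^{\rm sym}$, $E\min(\hat e,\bar s)\le Cs$. If $G\ge L^6\Psi$, then $\hat e\ge\sqrt{sv/u_*}$ with probability $1-O(1/L)$.

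### B.3 Proof of Theorem 2

*Cost.* By (5), $\hat n_k\le k|\mathcal A_k\cap S|$, which has mean at most $2s$ by Lemma B.1(i). Since $|\mathcal K|\le L$, Lemma B.2 gives $E\hat s\le Cs$. The same bound holds on $\mathcal P_s$ when $\hat e=0$. This proves (2).

*Error.* Let $\hat u=\min(1,v/\hat s)$. By (6), it suffices to bound
$$V=\sum_{j\in S}\min(\mu_j^2,\hat u).$$
Always $V\le s$. If $\hat s=\bar s$, then $V\le v$. Suppose therefore that $\hat s<\bar s$, so that $\hat e\le\hat s$ and $\hat n_k\le L\hat s$.

Let $U_k=\{j\in S:\mu_j^2>L^4u_k\}$. By (8), $\hat n_k\ge k|\mathcal A_k\cap U_k|$. By Lemma B.1(ii), with probability $1-O(1/L)$,
$$|U_k|\le16L^2k+2L\hat s\qquad\text{for all }k\in\mathcal K.$$
For $j\in U_{k_*}$, let $k$ be the smallest scale with $j\in U_k$. If $k>1$, then $\mu_j^2\le2L^4u_k$. If $k=1$, then $\hat u\le u_k$. In both cases the $j$th term of $V$ is at most $\min(2L^4v/k,v/\hat s)$. The coordinates in $U_{k_*}$ thus contribute at most
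$$\sum_{k\in\mathcal K}(16L^2k+2L\hat s)\min(2L^4v/k,\,v/\hat s)\lesssim L^7v.$$
The other coordinates contribute at most $\min(L^4G,sv/\hat s)$.

For (b), use $G\le su_*$ and (7) to obtain $V\lesssim L^7(v+sv/K+s\varepsilon^2)$.

For (a), either $G<L^6\Psi$, or Lemma B.2 gives $sv/\hat s\le\sqrt{svu_*}$. In both cases $V\lesssim L^{10}\Psi$. By (7),
$$\Psi\lesssim v+L^{3/2}\{sv\min(1,v/K)\}^{1/2}+s\varepsilon^2.$$
Substituting these bounds and $V\le s$ into (6) proves both parts. ∎

## C Proofs of technical lemmas

### C.1 Proof of Lemma A.1

Let $X=\sum_i\zeta_i$ and
$$R=\prod_i(1+t\zeta_i)=\exp\{(n/2)\log(1-t^2)+X\,{\rm artanh}\,t\}.$$
The exponent has modulus at most $n|t|^2+2|t||X|$, which is bounded on the event $\mathcal G=\{X^2\le4(\iota+1)nL\}$. Hence $R'=(R-1)1_{\mathcal G}$ satisfies
$$|R'|\le C\sqrt n|t|(1+|X|/\sqrt n).$$
After centering, its real and imaginary parts are sub-Gaussian with variance proxy $Cn|t|^2$. Apply the transportation lemma (Boucheron et al., 2013, Lemma 4.18) to the conditional law of $\zeta$ given $\Pi$, and average over $\Pi$. This gives
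$$E|E(R'\mid\Pi)-ER'|^2\le Cn|t|^2I(\zeta;\Pi).$$

For $R''=(R-1)1_{\mathcal G^c}$, we have $E|R|^4\le e^{7n|t|^2}$ and ${\rm pr}(\mathcal G^c)\le2p^{-2\iota-2}$. So $E|R''|^2\le Cp^{-\iota-1}\le C/(Mp)$. Since $ER=1$,
$$\lambda(t)-1=\{E(R'\mid\Pi)-ER'\}+\{E(R''\mid\Pi)-ER''\},$$
and the claim follows. ∎

### C.2 Proof of Lemma A.2

Suppose the set in question has probability greater than $\eta$, and let $\pi'$ be $\pi$ conditioned on it. For nonempty $A\subseteq[p]$,
$$\pi'\{A\subseteq{\rm supp}(\theta)\}\le g^{-|A|}/\eta\le(g\eta)^{-|A|}.$$
Let $R$ be the likelihood ratio, for one matrix, of the $\pi'$-mixture to $\theta=0$. Let $q=\lceil L\rceil$. Draw $\theta^1,\dots,\theta^q$ independently from $\pi'$, with supports $S_1,\dots,S_q$. With $z$ a uniform sign,
$$E_0R^q=E\prod_{j=1}^p\Big\{E_z\prod_{i=1}^q(1+\theta_j^iz)\Big\}^n.$$
Let $k_j$ count the supports that contain $j$. The $j$th factor equals one if $k_j\le1$. Otherwise it is at most
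$$\cosh^n\Big(\sum_i\theta_j^i\Big)\le e^{k_j^2/(2L)}\le e^{2(k_j-1)}.$$
Moreover, $\sum_j(k_j-1)_+=\sum_i|S_i\cap(S_1\cup\dots\cup S_{i-1})|$. For any fixed $U$ with $|U|\le qs$,
$$Ee^{2|S_i\cap U|}=\sum_{A\subseteq U}(e^2-1)^{|A|}\,{\rm pr}(A\subseteq S_i)\le\exp\{7qs/(g\eta)\}=e.$$
Successive conditioning gives $E_0R^q\le e^q$. By Hölder's inequality and $F\le p^\chi$,
$$\int E_\theta F\,d\pi'=E_0(RF)\le e\,p^{\chi/q}(E_0F)^{1-1/q}\le e^{\chi+1}(1+E_0F).$$
This contradicts the definition of $\pi'$. ∎

### C.3 Proof of Lemma A.3

We use the averaging argument behind Han's inequality. Fix $m$ and $\omega$ and suppress them. Let $i_k$ be the average of $I_0(Z_j;\Pi\mid Z_{A\setminus j})$ over sets $A$ of size $k$ and elements $j\in A$. The columns are independent, so conditioning on further columns cannot reduce this information. Thus $i_1\le\dots\le i_p$. The chain rule in a random order gives $\sum_ki_k=I_0(Z;\Pi)$. Hence $ki_k\le I_0(Z;\Pi)$ for $k=\lceil p/2\rceil$.

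The entropy of a prefix-free message is at most its expected length. Sum over $m$ and $\omega$ and use (2) at $\theta=0$. We obtain a set $A$ of size $\lceil p/2\rceil$ with
$$\sum_{j\in A}W_j\le MKb,\qquad W_j=\sum_{m,\omega}I_0(Z_j^{(m)};\Pi_m^\omega\mid Z_{A\setminus j}^{(m)}).$$
The set $T=\{j\in A:W_j\le4Kb/v\}$ therefore has at least $p/4$ elements.

For $j\in T$ and a sign matrix $Z$, define
$$F_j(Z)=\sum_{m,\omega}I_0(Z_j^{(m)};\Pi_m^\omega\mid Z_{A\setminus j}^{(m)}=Z_{A\setminus j})\le MKn.$$
If $\theta$ is supported on $A\setminus j$, the remaining columns are uniform. Hence
$$E_\theta F_j=\sum_{m,\omega}I_\theta(Z_j^{(m)};\Pi_m^\omega\mid Z_{A\setminus j}^{(m)}),$$
which is at least the left side of (4). Since $E_0F_j=W_j$, Lemma A.2 completes the proof. ∎

### C.4 Proof of Lemma A.4

Consider real polynomials $q$ of degree at most $D$ with $q(0)=0$. The Markov brothers' inequality on $[0,t_0^2]$ gives $\max|q'|\le(2D^2/t_0^2)\max|q|$. Therefore
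$$|q(a^2)|\le\kappa\max_{0\le t\le t_0}|q(t^2)|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\varsigma=\varsigma_+-\varsigma_-$ on $[0,t_0]$, of total variation at most $\kappa$, with $q(a^2)=\int q(t^2)\,d\varsigma$ for all such $q$.

Let $\delta_a$ be the point mass at $a$. The measures $\varsigma_+/4$ and $(\delta_a+\varsigma_-)/4$ have equal moments of orders $2,4,\dots,2D$. Their masses are at most $\kappa$ and $1/2$. Put the remaining mass of each at zero and attach a uniform sign. This gives $\nu_0$ and $\nu_1$. ∎

### C.5 Proof of Lemma A.5

The argument is a version of the direct-sum and distributed data processing method of Braverman et al. (2016). Let $\Pi$ consist of the seed, the master's coins and all messages, and let $B=\sum_mB_m$.

The data have entropy at most $Q$ bits. Condition on whether $B\le Q$, and bound the information by the entropy of the messages if so, and by that of the data if not. With the independence of the columns, this gives
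$$\sum_{m,j}I_\theta(Z_j^{(m)};\Pi)\le I_\theta(Z^{(1)},\dots,Z^{(M)};\Pi)\le1+E_\theta\min(B,Q).\tag{9}$$
The $\pi_\nu$-average of the right side is at most $2M\bar B$.

Fix $\theta$ with $\theta_j=0$, let $t=\pm a$, and put $\lambda_m=E_\theta\{R_m(t)\mid\Pi\}$. Given the seed and the master's coins, the probability of a sequence of messages is a product of one function of each $Z^{(m)}$. The matrices are therefore independent given $\Pi$. It follows that the likelihood ratio of $\Pi$ under $\theta+te_j$ to $\theta$ is $\prod_m\lambda_m$, and that the $\lambda_m$ are uncorrelated with mean one. Also,
$$\Big(1-\prod_m\lambda_m\Big)_+\le\Big|\sum_m(\lambda_m-1)\Big|+4\sum_m(\lambda_m-1)^2.$$
This is immediate if some $|\lambda_m-1|>1/2$. Otherwise it follows from $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. The total variation distance between the two laws of $\Pi$ is thus at most $\sqrt\Omega+4\Omega$, where by Lemma A.1
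$$\Omega=\sum_mE_\theta(\lambda_m-1)^2\le Cna^2\sum_mI_\theta(Z_j^{(m)};\Pi)+C/p.$$

Let $\pi^{-i}$ be $\pi_\nu$ conditioned on $t_i=0$, so that $\pi^{-i}\le2\pi_\nu$. Average over uniform $i\in[s]$, uniform $j\in T_i$ and $\theta\sim\pi^{-i}$. By (9) and $sg\ge p/5$, the mean of $\Omega$ is at most $Cna^2\bar B/v+C/p$. For small $c_0$, the mean total variation distance is at most $1/4$.

Under the same averaging, ${\rm pr}_\theta(j\in\hat S)\le2(p/20)/(sg)\le1/2$. So ${\rm pr}_{\theta+te_j}(j\notin\hat S)\ge1/4$ on average. The expected number of missed coordinates with $|\theta_j|=a$ is therefore at least $s/16$. This number never exceeds $s$, which proves (i).

For (ii), apply (i) to $\{j:|\hat\beta_j|\ge a/2\}$, replaced by the empty set if it has more than $p/20$ elements. If it is replaced, at least $s$ inactive coordinates have error at least $a/2$. Otherwise each missed coordinate has error at least $a/2$, because $|\beta_j^*|\ge|\theta_j|$. ∎

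### C.6 Proof of Lemma B.1

For $k=1$ take every set to be $[p]$. Otherwise $48L^3k\le K\le p$, and we use the standard random construction of samplers (see Zuckerman, 1997). Put each coordinate in each set independently with probability $1/k$. By Chernoff's bound, the size bound or (i) fails with probability at most $Ke^{-p/(3k)}+pe^{-K/(3k)}=o(1)$.

Fix $U$ with $|U|=t\ge16L^2k$. One set meets $U$ in fewer than $t/(2k)$ points with probability at most $e^{-t/(8k)}$. More than $K/L^2$ sets do so with probability at most
$$2^K\exp\{-Kt/(8L^2k)\}\le\exp\{-Kt/(16L^2k)\}\le p^{-3t}.$$
There are at most $p^t$ sets of size $t$, so a union bound completes the proof. ∎

### C.7 Proof of Lemma B.2

*The case $k_*<v$.* Here $u_*=1$. Let $\bar\varphi_j=E\varphi(\xi_j)$, which vanishes for $j\notin S$. If $|\mu_j|\le H$, no clipping occurs and $\bar\varphi_j=\mu_j$. If $\mu_j>H$, then $\varphi(\xi_j)\ge\xi_j-\mu_j+H$, so $\bar\varphi_j\ge H$. The case $\mu_j<-H$ is symmetric. Thus
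$$G\le\|\bar\varphi\|_2^2\le CLs.$$

Each report has mean $\|\bar\varphi\|_2^2$. Its inactive part is a Rademacher sum with coefficients of size $O(L)$, and its active part is $O(Ls)$. It is therefore sub-Gaussian with variance proxy $CL^2p$. Averaging at least $cM/L$ reports gives $|\hat W-\|\bar\varphi\|_2^2|\le CL^2\sqrt v$ with probability $1-O(p^{-3})$. Hence
$$G/L-2L^2\sqrt v\le\hat e\le Cs,$$
which gives both claims.

*The case $k_*\ge v$.* Here $k_*u_*=v$. Write $\mathcal A=\mathcal A_{k_*}$ and $\Delta=\mu1_{\mathcal A}-\hat\mu^{(k_*)}$. By (5) and (8), $\Delta$ is supported on $\mathcal A\cap S$ and $\|\Delta\|_\infty^2\le CL^3u_*$. Condition on the seed and on $\hat\mu^{(k_*)}$, which comes from other machines.

Split a report in test $h$ into its inactive and active parts as before. It is sub-Gaussian with variance proxy $CL(|\mathcal A|+s^2)\le C'Lp/k_*$. The centered averages $Y_i$ and $Y_i'$ are then independent and sub-Gaussian with variance proxy $CL^2ru_*$.

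Put $W_h=\|\Gamma\Delta\|_2^2/r$. Apply the sub-Gaussian tail bound to the terms of $\hat W_h$ that are linear in the noise, and Bernstein's inequality to the products. With probability $1-O(p^{-3})$,
$$|\hat W_h-W_h|\le C(L^3u_*W_h)^{1/2}+CL^2u_*(\sqrt{rL}+L)\le W_h/2+C'L^3u_*h.\tag{10}$$

If $|\mathcal A\cap S|<h$, then $\|\hat\mu^{(k_*)}\|_0<h$, and (3) and (10) give $\hat W_h\le CL^3u_*h$. The test does not fire. Therefore $\hat e\le k_*|\mathcal A\cap S|$, which has mean at most $2s$.

Now suppose $G\ge L^6\Psi$. Let $h$ be the smallest power of two with $h^2\ge L(1+s/k_*)$. Then $vh\le2\sqrt L\,\Psi$. By Markov's inequality, $|\mathcal A\cap S|\le h^2$ with probability at least $1-2/L$.

Write $G=\int_0^{u_*}|\{j:\mu_j^2>z\}|\,dz$. Levels $z$ at which this set has fewer than $16L^2k_*$ elements contribute at most $16L^2v\le G/2$. At every other level, the event in Lemma B.1(ii) has probability at most $L^{-2}$. By Markov's inequality, with probability at least $1-2L^{-2}$, the levels at which it occurs carry at most half of the remaining integral. In that case
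$$\sum_{j\in\mathcal A}\min(\mu_j^2,u_*)\ge G/(8k_*)\ge L^5u_*h.$$

If $\|\hat\mu^{(k_*)}\|_0\ge h$, the test fires. Otherwise $\|\Delta\|_2^2\ge(L^5-1)u_*h$, and (3) and (10) give
$$\hat W_h\ge\|\Delta\|_2^2/4-C'L^3u_*h>L^4u_*h.$$
So the test fires in this case too, and $\hat e\ge k_*h\ge\sqrt{sk_*}=\sqrt{sv/u_*}$. ∎
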